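# The Cost of Finding the Relevant Context: A Square-Root Law in the Number of Predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A context-aware prediction system selects among $K$ base predictors, and would like to retain only the context dimension that is most useful for this selection. Xu, Deng, Demiryurek, Shahabi and van der Schaar showed that this dimension is revealed in the limit. We study how soon any algorithm can reveal it. We consider independent requests with uniform contexts of fixed dimension, bounded rewards observed for all predictors, and expected rewards with a known Hölder exponent $\alpha\le1$. If the best dimension leads by a known small gap $\Delta$, we prove that finding it with constant confidence takes $\Delta^{-2-1/\alpha}\min\{1,\sqrt K/\ln(1/\Delta)\}^{1+1/\alpha}$ requests in the worst case, up to powers of $\ln K$. For $K\ge\ln^{2+\varepsilon}(1/\Delta)$, with $\varepsilon>0$ fixed, the exact order is $\Delta^{-2-1/\alpha}\ln K$, which already suffices to learn the best hybrid predictor of every dimension to accuracy $\Delta$. Relevance is therefore cheaper to find than the hybrid predictor only up to about $\ln^2(1/\Delta)$ predictors. The lower bound needs only conditionally independent binary rewards, while the upper bound allows arbitrary dependence among the predictors. Both extend to the best set of $k$ dimensions.**

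## I. Introduction

A traffic prediction request comes with side information such as location, time of day and weather. Different prediction models suit different situations, so this context can be used to select a model. Every context dimension, however, has to be measured, transmitted and stored. An operator may want to decide which dimension to keep before investing in a system built on it.

Xu et al. [1, Section V-B] formalize this decision. They score a dimension by the reward of the best hybrid predictor that sees only that dimension. They run their online algorithm on each dimension separately, and show that the dimension with the highest average reward converges to the most relevant one. No rate is stated. Their bound on the average regret falls below a gap $\Delta$ after about $\Delta^{-3-1/\alpha}$ requests, ignoring logarithms. A standard histogram needs only $O(\Delta^{-2-1/\alpha}\ln K)$.

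Both methods evaluate a dimension by learning which predictor to use in each context. This appears wasteful, because only one number per dimension is needed. Can the learning step be skipped?

Our main finding is that the answer depends on how $\sqrt K$ compares with $\ell=\ln(1/\Delta)$. Table I gives the results for independent uniform contexts and Hölder rewards, in the model of Section III.

| Number of predictors | Requests needed to find the best dimension | Precision |
|---|---|---|
| $2\le K\le \ell^2$ | $\Delta^{-2-1/\alpha}(\sqrt K/\ell)^{1+1/\alpha}$ | powers of $\ln K$ |
| $\ell^2\le K\le\ell^{2+\varepsilon}$ | $\Delta^{-2-1/\alpha}$ | powers of $\ln K$ |
| $K\ge\ell^{2+\varepsilon}$ | $\Delta^{-2-1/\alpha}\ln K$ | constant factors |

TABLE I. Worst-case cost of finding the most relevant dimension.

The last row shows that, with many predictors, no algorithm improves on the histogram by more than a constant factor. The first row shows that with fewer predictors a saving is possible, and gives the rate at which it disappears. We do not determine the powers of $\ln K$ in the first two rows.

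Section II reviews related work, and Section III defines the problem. Section IV proves the lower bound. Section V presents an algorithm that nearly attains it. Section VI concludes.

## II. Related Work

We first discuss work on contexts and their value, and then the techniques on which we build.

### A. Contextual prediction and optimal values

Regret bounds for nonparametric contextual learning with full feedback appear in [2], [3], and online discovery of relevant dimensions is studied in [4]. Their objective is to predict well. Already for two predictors and one dimension, predicting within $\Delta$ of the optimum requires order $\Delta^{-2-1/\alpha}$ observations, by the minimax theory of classification [5].

That an optimal value can be cheaper to estimate than an optimal policy is known for linear contextual bandits [6], [7] and for linear bandits [8]. In particular, [7] uses polynomial approximations of the maximum of $K$ numbers. Our work differs in three ways: 1) the rewards are nonparametric; 2) all $K$ rewards are observed, with unknown dependence; 3) we bound the dependence on $K$ from both sides and locate the point at which the saving ends.

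### B. Nonsmooth functionals

The closest results concern the $L_1$ norm of one function, which corresponds to $K=2$. In the white noise model, Lepski, Nemirovski and Spokoiny [9] obtain error $O((T\ln T)^{-\alpha/(2\alpha+1)})$ on Hölder classes, with a lower bound that is smaller by a logarithmic factor. Building on Cai and Low [10], Han, Jiao and Mukherjee [11] prove that this rate is optimal on larger Besov classes, and leave the Hölder gap open. Our bounds match up to constants for each fixed $K$, but our subject is the growth with $K$, which these works do not address.

From them we take the pairing of polynomial estimators with moment-matching priors. Extrapolation in the noise level and across sample sizes are the ideas behind SIMEX [12] and the jackknife [13]. Taylor expansions evaluated at independent estimates are used in [14], and interpolation by Blaschke products is classical [15].

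### C. Approximate degree

Nisan and Szegedy [16] showed, using Markov's inequality and Chebyshev polynomials, that approximating the OR of $K$ bits takes degree $\Theta(\sqrt K)$. This is the origin of our square root. Two further steps are needed to turn it into a sample complexity. For the lower bound, we multiply this degree by the number of moments matched within each predictor. For the upper bound, we approximate the maximum by a function whose Gaussian smoothing can be extrapolated at cost $\exp(\widetilde O(\sqrt K))$, whatever the covariance.

## III. Problem Formulation

### A. Problem setting

Requests $t=1,2,\dots$ are independent and identically distributed. Request $t$ has a context $\theta^t$ that is uniform on $[0,1]^D$. Once its label arrives, the system observes the reward vector $r^t\in[0,1]^K$ of all $K\ge2$ predictors. The coordinates of $r^t$ may be arbitrarily dependent. Let $\mu_f(\theta)=E[r_f\mid\theta]$.

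**Assumption.** *There are known $L>0$ and $\alpha\in(0,1]$ such that $|\mu_f(\theta)-\mu_f(\theta')|\le L\|\theta-\theta'\|_2^\alpha$ for all $f,\theta,\theta'$.*

Fix $1\le k<D$. For a set $S$ of $k$ dimensions, the vector $\mu^S(\theta_S)=E[r\mid\theta_S]$ satisfies the same Hölder condition. The relevance of $S$ is
$$R_S=E\Big[\max_f\mu^S_f(\theta_S)\Big].$$
For $k=1$ this is the definition in [1].

### B. Performance metric

An instance has *gap $\Delta$* if some $S^*$ satisfies $R_{S^*}\ge R_S+\Delta$ for every other set $S$ of size $k$. Let $T^*(\Delta,K)$ be the least $T$ for which an algorithm, given $\Delta$ and $T$ requests, outputs $S^*$ with probability at least $3/4$ on every such instance. Algorithms may be randomized, and their running time is unrestricted. Throughout,
$$\gamma=k/\alpha\ge1,\qquad \ell=\ln(1/\Delta),\qquad \lambda=\ln(eK).$$
Positive constants $c,C,\Delta_0$ depend only on $D,k,\alpha,L$, and we assume $\Delta\le\Delta_0$. Every $o(1)$ refers to $\Delta\to0$ and is uniform in $K$. For a vector $x$ we write $|x|=\|x\|_\infty$ and $\max x=\max_f x_f$.

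### C. Standard inequalities

We use the inequalities of Markov and Bernstein [17]. If a polynomial $p$ of degree at most $q$ is bounded by $1$ on $[-1,1]$, then for $x\in(-1,1)$ and $z\in\mathbb C$,
$$|p'(x)|\le\min\Big\{q^2,\frac q{\sqrt{1-x^2}}\Big\},\qquad |p(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^q\le e^{q|z|}.\tag{1}$$
If $g\in L^1(\mathbb R)$ has Fourier transform supported in $[-\Omega,\Omega]$, then
$$\|g'\|_1\le\Omega\|g\|_1.\tag{2}$$
Let $\bar r$ be the mean of $n$ independent vectors in $[0,1]^K$, and let $G$ be a centered Gaussian vector in $\mathbb R^K$ with coordinate variances at most $1$. Sub-Gaussian tails and a union bound give
$$E|\bar r-E\bar r|^2\le C\lambda/n,\qquad E|G|^3\le C\lambda^{3/2}.\tag{3}$$

## IV. Limits of Relevance Identification

### A. Construction of the priors

We hide the value of a context subspace in two stages. Lemma 1 makes it hard to see whether one predictor has a small advantage $a$. Lemma 2 makes it hard to see whether any predictor has it. Since a maximum over many predictors amplifies rare positive values, the first stage must leave almost no other mass on the positive side. Write $x_+=\max(x,0)$.

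**Lemma 1.** *There is an absolute $c_1\in(0,1)$ with the following property. Let $q\ge\lambda$ be an integer, let $1\le b\le\lambda$, and put $a=c_1b^2/(q\lambda)$ and $\beta=e^{-b}$. There are probability measures $\pi_0$ and $\pi_1=\beta\delta_a+\pi_1'$ on $[-1,1]$, with $\pi_1'\ge0$, whose first $q$ moments agree and which satisfy*
$$\int x_+\,d(\pi_0+\pi_1')\le\frac a{10K}.$$

*Proof.* Let $w(x)=1+10Kx_+/a$. We first show that every real polynomial $p$ of degree at most $q$ with $|p|\le w$ on $[-1,1]$ has $|p(a)|\le e^b$.

Let $u(x)=(p(x)-p(0))/x$, and let $\|u\|$ be its supremum norm on $[-1,1]$. For $1/(4q)\le|x|\le1$ we have $|u(x)|\le H:=8q+10K/a$. For $|x|\le1/(4q)$, (1) gives $|u'(x)|\le2q\|u\|$, so $|u(x)|\le H+\|u\|/2$. Hence $\|u\|\le2H$.

Put $\rho=\lambda/q\le1$. By (1), for complex $|z|\le\rho$,
$$|p(z)|\le1+2H\rho e^\lambda\le1+2(8\lambda+10K\lambda^2/c_1)e^\lambda\le e^{C\lambda}/c_1,$$
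where $C$ does not depend on $c_1$.

Consider $p(\rho z^2)$ on the half disc $\{|z|\le1,\ \operatorname{Re}z\ge0\}$. On the diameter it is bounded by $1$, because $w=1$ on $[-1,0]$. The harmonic measure of the arc at a real point $z$ is $(4/\pi)\arctan z\le2z$. At $z=\sqrt{a/\rho}=\sqrt{c_1}\,b/\lambda$, subharmonicity gives
$$\ln|p(a)|\le2\sqrt{c_1}\,\frac b\lambda\Big(C\lambda+\ln\frac1{c_1}\Big)\le b$$
if $c_1$ is small enough.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ with $\int w\,d|\sigma|\le e^b$ and $\int p\,d\sigma=p(a)$ for all $p$ of degree at most $q$. Set
$$\pi_0=\beta\sigma_++(1-\beta\|\sigma_+\|)\delta_0,\qquad \pi_1'=\beta\sigma_-+(1-\beta\|\sigma_+\|)\delta_0.$$
These measures are nonnegative, and $\pi_1-\pi_0=\beta(\delta_a-\sigma)$ annihilates all such polynomials, including constants. Finally, $\beta\int x_+\,d|\sigma|\le a/(10K)$. □

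For $\tau\in[0,1]$, let $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$.

**Lemma 2.** *Let $K'\le K$ be a positive integer with $y:=e\beta K'\ge1$, and let $d=\lceil\sqrt y/4\rceil$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments of all orders below $d$ such that the priors $\Pi_h=\int\pi_\tau^{\otimes K'}\nu_h(d\tau)$, $h=0,1$, satisfy*
$$E_{\Pi_1}(\max\xi)_+-E_{\Pi_0}(\max\xi)_+\ge a/10.$$

*Proof.* Let $\Gamma(\tau)=1-(1-\beta\tau)^{K'}$. Then $\Gamma(0)=0$ and $\Gamma(1/y)\ge1-e^{-1/e}>0.3$.

Suppose a polynomial $p$ of degree below $d$ is within $0.1$ of $\Gamma$ on $[0,1]$. Then $p(1/y)-p(0)>0.1$. But $|p-1/2|\le0.6$, so (1) gives $|p'|\le1.2(d-1)^2<0.075y$, a contradiction.

By duality, some signed measure of total variation $1$ annihilates these polynomials and integrates $\Gamma$ to at least $0.1$. Let $\nu_1$ and $\nu_0$ be twice its positive and negative parts. Then $\int\Gamma\,d(\nu_1-\nu_0)\ge1/5$.

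Under $\pi_\tau^{\otimes K'}$, the probability that some coordinate is drawn from the component $\beta\tau\delta_a$ is $\Gamma(\tau)$. By Lemma 1, the positive parts of the coordinates drawn from the remaining components have total expectation at most $a/10$. Hence
$$a\Gamma(\tau)\le E(\max\xi)_+\le a\Gamma(\tau)+a/10.$$
Integrating against $\nu_1$ and $\nu_0$ proves the claim. □

### B. Lower bound analysis

We now place an independent copy of this construction in every context subspace.

**Theorem 1.** *Let $b=\max\{1,\ln(K/\ell^2)\}$. In the model of Section III, for all $K\ge2$ and $\Delta\le\Delta_0$,*
$$T^*(\Delta,K)\ge c\,\Delta^{-2-\gamma}\Big(\frac{b^2}\lambda\Big)^{2+\gamma}\Big(\lambda+\frac\ell{\sqrt K}\Big)^{-1-\gamma}.$$
*This holds even for binary rewards that are independent given the context.*

*Proof.* (1) *Parameters.* Let $K'=\max\{1,K-2\}\ge K/3$. With our choice of $b$, the number $y$ in Lemma 2 is at least $1$ and at least $\min\{K,\ell^2\}/3$. Thus $d\ge c\min\{\sqrt K,\ell\}$. Apply Lemmas 1 and 2 with
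$$q=\lceil\lambda+(\gamma+1)\ell/d\rceil\le C(\lambda+\ell/\sqrt K).$$
If $K\ge\ell^4$, then $b\ge c\lambda$ and $q\le C\lambda$. Otherwise $q\lambda\le C\ell^2$. In both cases $c\ell^{-2}\le a\le1$. Set
$$B=\tfrac12(2/\pi)^k,\qquad \eta=\frac{40\Delta}{Ba},\qquad M=\lfloor c_2\eta^{-1/\alpha}\rfloor,\qquad m=M^k,$$
where $c_2$ is a small constant. Then $\Delta\le\eta\le C\Delta\ell^2$, so $m\le C\Delta^{-\gamma}$ and $ma^2\to\infty$.

(2) *Instances.* Divide $[0,1]^k$ into $m$ cubes of side $1/M$, and let $\varphi(z)=\prod_{i=1}^k\sin(2\pi Mz_i)$. On each cube, the positive and negative parts of $\varphi$ both have average $B$. Let $S_1=\{1,\dots,k\}$ and $S_0=\{2,\dots,k+1\}$.

Under hypothesis $h$, draw $\xi^1,\dots,\xi^m$ independently from $\Pi_h$. When $\theta_{S_1}$ lies in cube $j$, set
$$\mu_f(\theta)=\tfrac12+\eta\,\xi^j_f\,\varphi(\theta_{S_1})\quad(f\le K'),\qquad \mu_K(\theta)=\tfrac12+\eta\,\zeta\,\varphi(\theta_{S_0}),$$
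with a constant $\zeta\in[0,2]$ chosen below. If $K\ge3$, also set $\mu_{K-1}=\frac12-\eta\varphi(\theta_{S_1})$. Rewards are conditionally independent Bernoulli variables with these means.

Since $\varphi$ vanishes on the faces of the cubes, the perturbations are $C\eta M$-Lipschitz. They are also bounded by $2\eta$. Their Hölder constant is therefore at most $C\eta M^\alpha\le L$ when $c_2$ is small.

(3) *Gap.* Averaging over any coordinate on which a perturbation depends removes it. Hence $R_S=1/2$ for $S\notin\{S_0,S_1\}$, and
$$R_{S_0}=\tfrac12+\eta B\zeta,\qquad R_{S_1}=\tfrac12+\frac{\eta B}m\sum_jW(\xi^j).$$
Here $W(\xi)=(\max\xi)_++1$ if $K\ge3$, and $W(\xi)=|\xi_1|=2(\xi_1)_+-\xi_1$ if $K=2$. In both cases $W\in[0,2]$. All $\pi_\tau$ have the same mean, so Lemma 2 gives $E_{\Pi_1}W-E_{\Pi_0}W\ge a/10$.

Let $\zeta$ be the midpoint of these two expectations. By Chebyshev's inequality, the average of the $W(\xi^j)$ is within $a/40$ of its expectation with probability $1-o(1)$. On that event, the instance drawn under hypothesis $h$ has gap $\Delta$ and $S^*=S_h$.

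(4) *Indistinguishability.* Let $n=q/(4e^3\eta^2)$ and suppose $T\le mn/2$. By the Chernoff bound, every cube receives at most $n$ requests, except with probability $me^{-n/6}=o(1)$. Condition on such contexts, whose law is the same under both hypotheses.

Consider one predictor $f\le K'$ in one cube, with parameter $x$. Relative to fair coins, its rewards have likelihood
$$\prod_t\big(1+2\eta x\varphi(\theta^t_{S_1})(2r^t_f-1)\big).$$
Let $Q_h$ be their law when $x\sim\pi_h$. Expand the product in the orthonormal basis of products of the signs $2r_f^t-1$. Terms of degree at most $q$ cancel in $Q_1-Q_0$. Bounding the $L^1$ norm by the $L^2$ norm gives
$$\|Q_1-Q_0\|_1^2\le4\sum_{j>q}\frac{(4\eta^2n)^j}{j!}\le4\sum_{j>q}e^{-2j}\le e^{-2q}.$$

The joint law of all $K'$ predictors in this cube is $\int(Q_0+\tau(Q_1-Q_0))^{\otimes K'}\nu_h(d\tau)$. In the difference between the hypotheses, powers of $\tau$ below $d$ cancel. The difference therefore has $L^1$ norm at most
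$$\sum_{j\ge d}\binom{K'}je^{-qj}\le2(Ke^{-q})^d\le2\Delta^{\gamma+1}.$$

The cubes are independent, and the remaining predictors have the same law under both hypotheses. The two laws of the whole data set are thus within $2m\Delta^{\gamma+1}+o(1)=o(1)$ of each other. No algorithm can output $S_h$ with probability $3/4-o(1)$ under both hypotheses. Hence
$$T^*>mn/2\ge cq\eta^{-2-\gamma}\ge c\Delta^{-2-\gamma}(b^2/\lambda)^{2+\gamma}q^{-1-\gamma}.\qquad\square$$

These instances fit the congestion prediction task of [1]. Take the label $\hat y$ to be an independent fair sign, take the input to be $(\hat y(2r_f-1))_{f\le K}$, and let predictor $f$ output coordinate $f$. Its accuracy reward is $r_f$, and observing the inputs and labels adds no information about the instance.

## V. Relevance Identification by Extrapolation

### A. Algorithm description

The largest sample mean in a subspace overestimates the largest expected reward. Our algorithm replaces the maximum by a smooth function $P$, evaluates it at several sample sizes, and extrapolates to a sample $V$ times larger than the one available. It does this on coarse subspaces, and reaches finer ones through Taylor corrections.

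The function $P$ and a number $J=\Theta(\sqrt K\lambda^2)$ come from Lemma 3 below. The sample sizes $n_j\le n$ and weights $w_j$ come from Lemma 4. With large constants $A_1,A_2,A_3$, chosen in this order, put
$$V=\frac{\ell}{A_2J\lambda},\qquad n=\Big\lceil\frac{A_3\lambda}{V\Delta^2}\Big\rceil,\qquad s=\sqrt{Vn}.$$
The algorithm is used only when $V\ge2$, which implies $K\le\ell^2$. It relies on two concepts.

- **Subspaces.** Level $0$ divides $[0,1]^k$ into $m=\lceil(s/V)^{1/\alpha}\rceil^k$ equal cubes. Each further level halves the side length, down to level $I=\lceil\alpha^{-1}\log_2V\rceil$. On a level-$i$ cube, $s\mu^S$ varies by at most $CV_i$, where $V_i=V2^{-\alpha i}$. Note that $1/2<V_I\le1$.
- **Degrees and batch sizes.** For $1\le i\le I$, let $d_i=\lceil A_1JV_i\rceil$ and $b_i=\lceil n2^{-(k+1)i}/d_i\rceil$.

Below, $\partial_z$ is the derivative in direction $z$. A *sample from a cube* is the reward vector of an unused request with $\theta_S$ in that cube.

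**Algorithm** Relevance by Extrapolation

For each set $S$ and each level-$0$ cube $\mathcal C_0$:

1. Draw a uniform point of $\mathcal C_0$. Let $\mathcal C_0\supset\dots\supset\mathcal C_I$ be the cubes containing it.
2. For $1\le i\le I$ and $1\le j\le d_i$, take the mean of $b_i$ samples from $\mathcal C_i$ and subtract the mean of $b_i$ samples from $\mathcal C_{i-1}$. Let $z_{ij}$ be $s$ times this difference.
3. Form the operators $\widehat{\mathcal T}_i=\sum_{j=0}^{d_i}\partial_{z_{i1}}\cdots\partial_{z_{ij}}/j!$.
4. Take $n$ samples from $\mathcal C_0$, and let $\bar r_j$ be the mean of the first $n_j$. Compute
$$Y=\frac1s\sum_jw_j\,(\widehat{\mathcal T}_1\cdots\widehat{\mathcal T}_IP)(s\bar r_j).$$

Let $\widehat R_S$ be the average of $Y$ over the $m$ cubes, and output $\arg\max_S\widehat R_S$.

### B. Sample complexity analysis

For a smooth $g$ on $\mathbb R^K$, let $\|\nabla^jg\|$ be the supremum of $|\partial_{z_1}\cdots\partial_{z_j}g(x)|$ over all $x$ and all $|z_1|,\dots,|z_j|\le1$. Lemma 3 is where $\sqrt K$ enters. Its function $P$ does not depend on the covariance of the noise.

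**Lemma 3.** *There are an absolute constant $C_1\ge1$ and a smooth $P:\mathbb R^K\to\mathbb R$ such that, with $J=C_1\sqrt K\lambda^2$, the following hold.*

*(a) $|P(x)-\max x|\le C$ for all $x$.*

*(b) Let $G$ be any centered Gaussian vector with coordinate variances at most $1$. Then $P_v(x)=EP(x+\sqrt vG)$ and its $x$-derivatives extend analytically from $v\ge0$ to $\operatorname{Re}v>-K$. For $\operatorname{Re}v\ge0$ and $j\ge1$,*
$$|P_v(x)-\max x|\le e^J|1+v/K|^K,\qquad\|\nabla^jP_v\|\le J^je^J|1+v/K|^K.$$

*Proof.* (1) *Two building blocks.* Let $\rho=K^3$, $d=\lceil\sqrt K\log_2(2\rho)\rceil$ and $\epsilon=1/(2d^2\rho)$. With $\mathrm{Ch}_d$ the Chebyshev polynomial of degree $d$, set
$$Q(x)=\mathrm{Ch}_d\Big(1+\frac{1-2x}{2K}\Big)\Big/\mathrm{Ch}_d\Big(1+\frac1{2K}\Big).$$
The denominator is at least $\frac12(1+K^{-1/2})^d\ge\rho$. Hence $Q(0)=1$, $|Q|\le1$ on $[0,K]$, and $|Q|\le1/\rho$ on $[1/2,K]$. By (1), also $|Q-1|\le1/\rho$ on $[0,K\epsilon]$.

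Next we take a trigonometric polynomial $\phi$ of period $10\rho$, with frequencies at most $C\lambda$, such that
$$0\le\phi\le1,\qquad\phi\le\epsilon\ \text{ on }[-4\rho,0],\qquad\phi\ge\tfrac12\ \text{ on }[1,2\rho].$$
To obtain it, convolve the periodic indicator of $[1/2,3\rho]$ with a Gaussian of variance $c/\lambda$. Since $\ln(\rho/\epsilon)\le C\lambda$, a small $c$ keeps the result within $\epsilon/4$ of the indicator on the two intervals. Its Fourier coefficient at frequency $\omega$ is at most $e^{-c\omega^2/(2\lambda)}$ in modulus, so deleting frequencies above $C\lambda$ changes it by at most $\epsilon/4$. Finally add $\epsilon/4$ and divide by $1+\epsilon/2$. The absolute coefficients of $\phi$ sum to at most $C\rho\lambda$.

(2) *Local approximation.* For $y\in\mathbb R^K$, let $e_f(y)=\max\{y_f-\max y,-2\rho\}$ and
$$F_y(u)=\max y+\rho-\sum_{t=-\rho}^{\rho-1}Q\Big(\sum_f\phi(u_f+e_f(y)-t)\Big).$$
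Suppose $|u|\le\rho$. Then $X:=\max(y+u)-\max y$ lies in $[-\rho,\rho]$ and equals $\max_f(u_f+e_f(y))$. The $\rho-\lceil X\rceil$ terms with $t\ge X$ are within $1/\rho$ of $1$. Those with $t\le X-1$ are within $1/\rho$ of $0$. At most one term remains, so
$$|F_y(u)-\max(y+u)|\le4.$$
If $|u|>\rho$, the same error is at most $3\rho+|u|\le4|u|$.

Expanding $Q$ gives a finite sum $F_y(u)=\max y+\sum_\omega c_\omega(y)e^{\mathrm i\omega\cdot u}$. In each monomial of the expansion, $y$ affects only a phase. The absolute coefficients of $\mathrm{Ch}_d$ sum to at most $3^d$. Therefore
$$\|\omega\|_1\le Cd\lambda\le C\sqrt K\lambda^2,\qquad\sum_\omega\sup_y|c_\omega(y)|\le3\rho(C\rho\lambda)^d\le e^{C\sqrt K\lambda^2}.\tag{4}$$

(3) *Global approximation.* Let $U=KZ+Z'$, where $Z$ is standard Gaussian in $\mathbb R^K$. The vector $Z'$ is independent of $Z$ and has independent coordinates with density proportional to $(\sin(u/(4K))/u)^4$. Then $E\|U\|_2^2\le CK^3$, and the density $\kappa$ of $U$ has Fourier transform supported in $[-1/K,1/K]^K$. Define
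$$P(x)=E\,F_{x-U}(U).$$
By step (2), $|P(x)-\max x|\le4+4E|U|^2/\rho\le C$. This proves (a).

(4) *Complex variance.* Let $\Sigma$ be the covariance of $G$, and let $g_A$ denote the centered Gaussian density with covariance $A$. Completing the square gives, for $v\ge0$,
$$P_v=\max{}*\kappa_{0,v}+\sum_\omega c_\omega*\kappa_{\omega,v},\tag{5}$$
where
$$\kappa_{\omega,v}(u)=e^{\mathrm i\omega\cdot u-v\omega^\top\Sigma\omega/2}\,E\,g_{K^2\mathrm{Id}+v\Sigma}(u-Z'+\mathrm iv\Sigma\omega).$$
The eigenvalues of $\Sigma$ lie in $[0,K]$. This formula is therefore analytic in $\operatorname{Re}v>-K$, with values in $L^1((1+|u|)du)$.

Let $\operatorname{Re}v\ge0$. For fixed $Z'$, the formula factors in an eigenbasis of $\Sigma$. For complex scalars $A,z$ with $\operatorname{Re}A>0$, direct integration gives
$$\int_{\mathbb R}|g_A(u+z)|\,du=\sqrt{\frac{|A|}{\operatorname{Re}A}}\,\exp\frac{(\operatorname{Im}z)^2}{2\operatorname{Re}A}.$$
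Consider an eigenvalue $\sigma$, the corresponding component $\omega'$ of $\omega$, and $\tau=\sigma\operatorname{Re}v$. Here $A=K^2+v\sigma$, so $|A|/\operatorname{Re}A\le|1+v/K|$. The total exponent in this direction is
$$-\frac{\tau\omega'^2}2+\frac{\tau^2\omega'^2}{2(K^2+\tau)}\le0.$$
Hence, for every $\omega$,
$$\|\kappa_{\omega,v}\|_1\le|1+v/K|^{K/2}.\tag{6}$$

On the real line, $|g_A|$ is $\sqrt{|A|/\operatorname{Re}A}$ times a Gaussian density of variance $|A|^2/\operatorname{Re}A\le K^2|1+v/K|^2$. Thus
$$\int|u|\,|\kappa_{0,v}(u)|\,du\le CK^{3/2}|1+v/K|^{K/2+1}.$$
Also $\int\kappa_{0,v}=1$ and $K/2+1\le K$. Together with (4)–(6), this gives the first bound in (b) when $C_1$ is large.

The Fourier transform of $\kappa_{\omega,v}$ vanishes outside $\omega+[-1/K,1/K]^K$. This is clear for $v\ge0$ and extends by analyticity. By (2), each derivative in a direction $|z|\le1$ increases its $L^1$ norm by a factor of at most $\|\omega\|_1+1\le J$. In the first term of (5), place one derivative on $\max$, where it is bounded by $1$. This proves the analyticity of the derivatives and the second bound. □

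Lemma 4 recovers the value at variance $1$, up to a constant factor, from values at variances near $V$.

**Lemma 4.** *Let $V\ge2$, $N=\lceil V(J+3)\rceil$ and $n\ge2N$. For $1\le j\le N$, put $n_j=n-(j-1)\lfloor n/(2N)\rfloor$ and $v_j=Vn/n_j$. There are real weights with $\sum_jw_j=1$ and $\sum_j|w_j|\le C^N$ such that*
$$\Big|\sum_jw_jh(v_j)\Big|\le2|h(1)|+1$$
*for every $h$ that is analytic near $\{\operatorname{Re}v\ge0\}$ and satisfies $|h(v)|\le2e^J|1+v/K|^K$ on that half-plane.*

*Proof.* We have $v_j\in[V,2V]$ and $|v_i-v_j|\ge V|i-j|/(4N)$. Define
$$\mathcal B(v)=\prod_j\frac{v-v_j}{v+v_j},\qquad\Phi(v)=(1+v)(1+v/K)^K,\qquad\tilde w_j=-\frac{\mathcal B(1)\Phi(1)}{\mathcal B'(v_j)\Phi(v_j)(v_j-1)}.$$
Then $|\mathcal B|=1$ on the imaginary axis, $|\mathcal B(1)|\le\prod_je^{-2/v_j}\le e^{-N/V}$, and $\Phi(1)\le2e$.

Integrate $h(v)/[\mathcal B(v)\Phi(v)(v-1)]$ around the right half-plane. The integrand is $O(|v|^{-2})$, so the residue theorem gives
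$$\Big|h(1)-\sum_j\tilde w_jh(v_j)\Big|\le\frac{2e\cdot e^{-N/V}}{2\pi}\int_{\mathbb R}\frac{2e^J\,dy}{1+y^2}\le2e^{-2}<\frac13.$$
Taking $h=1$ shows that $\sum_j\tilde w_j>2/3$. The weights $w_j=\tilde w_j/\sum_i\tilde w_i$ therefore satisfy the stated inequality. Finally,
$$|\mathcal B'(v_j)|\ge\frac{(j-1)!\,(N-j)!}{2v_j(16N)^{N-1}}\ge\frac{C^{-N}}{v_j}.$$
Since $v_j\ge2$ and $\Phi(v_j)\ge\Phi(1)$, this gives $\sum_j|w_j|\le C^N$. □

We next bound the bias and variance for one cube, supposing for now that every requested sample is available. Let $x_i=sE[r\mid\theta_S\in\mathcal C_i]$.

**Lemma 5.** *If $A_1$ and then $A_2$ are large enough and $\Delta$ is small, then, conditionally on the point drawn in step 1,*
$$|E[sY]-\max x_I|\le C\sqrt\lambda,\qquad E(sY-\max x_0)^2\le\Delta^{-1/2}.$$
*Here $C$ does not depend on $A_2$ or $A_3$.*

*Proof.* (1) *Bias.* Let $z_i=x_i-x_{i-1}$, so $|z_i|\le CV_i$. The $z_{ij}$ are independent with mean $z_i$. Averaging over them replaces $\widehat{\mathcal T}_i$ by $\mathcal T_i=\sum_{j\le d_i}\partial_{z_i}^j/j!$. Write $\widetilde P_v=\mathcal T_1\cdots\mathcal T_IP_v$.

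By Taylor's formula, $\mathcal T_i$ differs from translation by $z_i$ by an average of translates of $-\partial_{z_i}^{d_i+1}/(d_i+1)!$. For large $A_1$,
$$\epsilon_i:=\frac{(J|z_i|)^{d_i+1}}{(d_i+1)!}\le e^{-d_i},\qquad\sum_i\epsilon_i\le\sum_{j\ge0}e^{-A_1J2^{\alpha j}/2}\le\frac{e^{-J}}2.$$
Thus $\prod_i(1+\epsilon_i)-1\le e^{-J}$. Expanding the product of the $\mathcal T_i$ and applying Lemma 3(b) gives, for $\operatorname{Re}v\ge0$,
$$|\widetilde P_v(x_0)-P_v(x_I)|\le|1+v/K|^K,\qquad\|\nabla^3\widetilde P_0\|\le2J^3e^J.$$
Consequently $h(v)=\widetilde P_v(x_0)-\max x_I$ meets the conditions of Lemma 4. By Lemma 3(a) and (3),
$$|h(1)|\le e+C+E|G|\le C\sqrt\lambda.$$

Take $G$ to have the covariance of one sample from $\mathcal C_0$. Then $s\bar r_j$ has the same mean and covariance as $x_0+\sqrt{v_j}G$. Replace its $n_j$ summands by Gaussian ones, one at a time, and expand to second order (Lindeberg's method). This gives
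$$|E\widetilde P_0(s\bar r_j)-\widetilde P_{v_j}(x_0)|\le n_j\Big(\frac s{n_j}\Big)^3\|\nabla^3\widetilde P_0\|\,(1+E|G|^3)\le\frac{C(V\lambda)^{3/2}J^3e^J}{\sqrt n}.$$
After multiplication by $\sum_j|w_j|$, this error is at most $e^{CJV\lambda}n^{-1/2}=\Delta^{-C/A_2}n^{-1/2}$. Since $n\ge\Delta^{-2}/\ell$, it is at most $1$ for large $A_2$. Lemma 4 now yields the bias bound.

(2) *Second moment.* By (3) and $s^2=Vn$,
$$(E|z_{ij}|^2)^{1/2}\le CV_i+C\sqrt{\lambda Vd_i2^{(k+1)i}}\le B_id_i/J,$$
where $B_i=C\sqrt{J\lambda}\,2^{(k+2)i/2}\ge1$. Lemma 3(b) at $v=0$ gives, for every $x$,
$$|(\widehat{\mathcal T}_1\cdots\widehat{\mathcal T}_IP)(x)-P(x)|\le e^J\prod_i\sum_{j\le d_i}\frac{J^j|z_{i1}|\cdots|z_{ij}|}{j!}.$$
By independence and Minkowski's inequality, the right side has $L^2$ norm at most
$$e^J\prod_i(eB_i)^{d_i}\le\exp\Big(J+CJV\sum_i2^{-\alpha i}(\lambda+i)\Big)\le e^{CJV\lambda}.$$
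Also $P(s\bar r_j)-\max x_0$ has $L^2$ norm at most $C\sqrt{V\lambda}$. Since $\sum_jw_j=1$ and $\sum_j|w_j|\le C^N$, the $L^2$ norm of $sY-\max x_0$ is at most $e^{CJV\lambda}=\Delta^{-C/A_2}$. This is at most $\Delta^{-1/4}$ for large $A_2$. □

Theorem 2 sums over the cubes and counts the requests.

**Theorem 2.** *In the model of Section III, for all $K\ge2$ and $\Delta\le\Delta_0$,*
$$T^*(\Delta,K)\le C\Delta^{-2-\gamma}\min\Big\{\lambda,\Big(\frac{\sqrt K\lambda^4}\ell\Big)^{1+\gamma}\Big\}.$$

*Proof.* It suffices to estimate all $\binom Dk$ values $R_S$ with error below $\Delta/2$, with joint probability at least $3/4$. The same requests can serve every $S$.

(1) The first bound is the standard histogram bound. Let $\hat\mu$ be the sample mean on each of $m'$ equal cubes, set to $0$ on empty cubes. The Hölder condition, the Chernoff bound and (3) give
$$E\int|\hat\mu-\mu^S|\le Cm'^{-1/\gamma}+C\sqrt{\lambda m'/T}.\tag{7}$$
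Choosing $m'\asymp\Delta^{-\gamma}$ and $T\asymp\Delta^{-2-\gamma}\lambda$ with suitable constants makes this any prescribed small multiple of $\Delta$. The estimate $\int\max\hat\mu$ has error at most $\int|\hat\mu-\mu^S|$. Markov's inequality and a union bound finish this case.

(2) If $V<2$, then $\sqrt K\lambda^4/\ell\ge c\lambda$, so the second bound follows from the first. Suppose $V\ge2$.

Reserve $2mn$ requests for step 4 of the algorithm. For each $i$, reserve two further groups of $2m2^{ki}d_ib_i$ requests, one for each mean in step 2. Both $2^I$ and $d_i$ are bounded by a power of $\ell$, so for small $\Delta$,
$$1/\Delta\le d_ib_i\le2n2^{-(k+1)i}.$$
The total number of requests is therefore at most $10mn$.

Every cube expects at least twice as many samples as it can be asked for, and the number of cubes is polynomial in $1/\Delta$. By the Chernoff bound, a shortage has probability $o(1)$. We may thus analyze the experiment in which shortages are filled with independent samples. In that experiment the variables $Y$ of different cubes are independent, and Lemma 5 applies.

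Since $V_I\le1$, the number $\max x_I$ is within $C$ of $s\max\mu^S$ at the point drawn in step 1. Hence
$$|E\widehat R_S-R_S|\le C\sqrt\lambda/s\le\Delta/4$$
for large $A_3$. Since $s\ge1/\Delta$ and $m\ge s/V\ge1/(\Delta\ell)$,
$$\operatorname{Var}\widehat R_S\le\frac{\Delta^{-1/2}}{s^2m}\le\Delta^{5/2}\ell=o(\Delta^2).$$
Chebyshev's inequality gives the required accuracy. Finally,
$$mn\le Cs^{2+\gamma}V^{-1-\gamma}\le C\Delta^{-2-\gamma}\lambda^{1+\gamma/2}\big(\sqrt K\lambda^3/\ell\big)^{1+\gamma},$$
which implies the second bound. □

Combining the two theorems gives Table I and its extension to sets of $k$ dimensions.

**Corollary 1.** *Let $\Lambda=\min\{1,\sqrt K/\ell\}$. In the model of Section III, for all $K\ge2$ and $\Delta\le\Delta_0$,*
$$c\,(\lambda^{-3}\Lambda)^{1+\gamma}\le\Delta^{2+\gamma}\,T^*(\Delta,K)\le C\,(\lambda^4\Lambda)^{1+\gamma}.$$
*If $K\ge\ell^{2+\varepsilon}$ for a fixed $\varepsilon>0$, then $T^*(\Delta,K)=\Theta(\Delta^{-2-\gamma}\ln K)$, with constants that may also depend on $\varepsilon$.*

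*Proof.* The upper bounds follow from Theorem 2. For the first lower bound, use $b\ge1$ and $\lambda+\ell/\sqrt K\le2\lambda/\Lambda$ in Theorem 1. If $K\ge\ell^{2+\varepsilon}$, use instead $b\ge\frac\varepsilon{2+\varepsilon}\ln K$ and $\ell/\sqrt K\le1$. □

In particular, if $K=\lceil\ell^{p}\rceil$ for a fixed $p>0$, then
$$T^*(\Delta,K)=\Delta^{-2-\gamma}\,\ell^{-(1+\gamma)(1-p/2)_++o(1)},$$
so the transition occurs exactly at $p=2$. Selecting the predictor $\arg\max_f\hat\mu_f$ loses at most $2\int|\hat\mu-\mu^S|$ relative to $R_S$. By (7), when $p>2$, a constant multiple of the data needed just to name the best set suffices to learn a $\Delta$-optimal hybrid predictor for every set of size $k$.

## VI. Conclusions

We determined how far the relevant-context guarantee of [1] can be improved, for independent uniform contexts and Hölder rewards with full feedback. The saving over learning the hybrid predictor is governed by $\sqrt K/\ln(1/\Delta)$. Once $K\ge\ln^{2+\varepsilon}(1/\Delta)$, comparing histograms is optimal up to constants. Dependence among the predictors changes the worst-case cost by at most powers of $\ln K$. The exact powers of $\ln K$ below and near the transition remain open, as does the cost under nonuniform or dependent context arrivals.
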